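# ShrinkMuon: A Low-Rank State Suffices for Full-Rank Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The LiMuon optimizer stores a low-rank truncation of a variance-reduced momentum, and its guarantees assume that this momentum is almost exactly of low rank. We show that only the quickly changing part of the momentum needs low rank, provided that truncation is replaced by singular value shrinkage. Suppose the uncompressed momentum, with window $1/\beta$, is an arbitrary sequence of rank-$k$ matrices plus a slowly changing part of any size and rank. Then a state of rank $O(k\log(k/\beta))$ produces nearly optimal Muon directions, even though it need not approximate the momentum. The resulting optimizer, ShrinkMuon, finds an $\epsilon$-nuclear-norm stationary point with $O(\epsilon^{-3}+(\ell+\nu^2)\epsilon^{-4})$ samples, where $\ell$ and $\nu$ are the curvature and noise outside the low-rank part. Nothing is assumed about the spectrum of the gradient. We also prove that the logarithm in the rank is necessary for our direction guarantee, up to a $\log\log$ factor. Finally, we show that LiMuon can stall on a noiseless problem that ShrinkMuon solves with the same rank and parameters.

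## 1. Introduction

Muon (Jordan et al., 2024) moves an $m\times n$ weight matrix along the polar factor of a momentum matrix, which takes $mn$ numbers to store. Huang, Luo and Chen (2025) proposed LiMuon, which uses the STORM estimator (Cutkosky and Orabona, 2019) as its momentum $M_t$ and stores only a rank-$\hat r$ approximation $\hat M_t$. They obtain a Stochastic First-order Oracle (SFO) complexity of $O(\epsilon^{-3})$ under the condition

$$\|M_t-\hat M_t\|_F\le\gamma\|M_t\|_F,\qquad \gamma\le\frac{\beta}{3\sqrt r\,(1-\beta)},\tag{1}$$

where $r=\min(m,n)$. Since $\beta\asymp\epsilon^2$, this asks for an almost exactly low-rank momentum. Measured gradients look different. In two language models, Thomas (2026) finds only 46–68% of the nuclear norm in the leading 128 singular values.

LiMuon has a feature that its analysis does not use: it orthogonalizes *before* it compresses. Consider a constant full-rank gradient $G$ and exact truncation. All but $\hat r$ singular values of $M_t$ are then too small by the factor $\beta$, so $M_t$ is a poor estimate of $G$. Yet $M_t$ has exactly the polar factor of $G$. This leads to our question.

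> *Which part of the momentum must have low rank for a low-rank state to produce the right Muon directions?*

We show that only the quickly changing part must, if the compression subtracts the first discarded singular value from the retained ones.

**Earlier work.** With a full-size state, Muon has complexity $O(\epsilon^{-4})$ (Shen et al., 2025), and Muon$^{++}$ has $O(\epsilon^{-3})$ (Sfyraki and Wang, 2025). MoFaSGD (Mahdavinia and Mahdavi, 2025) and LoRA-Pre (Wang et al., 2026) keep factored momenta, and the analysis of LoRA-Pre assumes low-rank gradient structure. He et al. (2024) showed that SVD-based gradient projection can fail under noise, and used random subspaces instead. FRUGAL (Zmushko et al., 2024) and PMRC (Yang et al., 2026) add a separate stateless step outside a subspace, and PMRC is analyzed in a mixed stationarity measure. DRAM (Bai et al., 2026) combines principal and random subspaces. To our knowledge, none of these low-rank methods has a variance-reduced nuclear-norm guarantee for gradients far from low rank.

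The shrinkage step is not new. It comes from Misra and Gries (1982) and Frequent Directions (Liberty, 2013), and Feinberg et al. (2023) applied it to second-moment matrices. Those analyses rely on nonnegative or positive semidefinite increments and bound an approximation error. Here the increments are signed, the low-rank part may jump arbitrarily, and the approximation error may be large.

**Table 1.** Complexity of finding an $\epsilon$-stationary point. Only the dependence on $\epsilon,\ell,\nu$ is shown.

| Algorithm | Reference | State | Condition on momentum | SFO complexity |
|---|---|---|---|---|
| Muon | Shen et al. | $mn$ | none | $O(\epsilon^{-4})$ |
| Muon$^{++}$ | Sfyraki and Wang | $mn$ | none | $O(\epsilon^{-3})$ |
| LiMuon | Huang et al. | $(m+n)\hat r$ | (1) | $O(\epsilon^{-3})$ |
| LiMuon | Theorem 4.8 | $(m+n)\hat r$ | none | $O(\epsilon^{-4})$ |
| ShrinkMuon | Corollary 4.6 | $(m+n)\hat r$ | none | $O(\epsilon^{-3}+(\ell+\nu^2)\epsilon^{-4})$ |

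Our contributions are the following.

1. We prove a deterministic inequality for the directions produced by shrinkage, valid for every input sequence (Theorem 4.1).
2. We derive convergence rates that depend on the noise and curvature outside a low-rank part, with no condition on the gradient spectrum (Theorem 4.5).
3. We analyze LiMuon itself without condition (1), and separate it from ShrinkMuon at equal rank (Theorems 4.8 and 5.1).
4. We show that our inequality needs rank $\Omega(\log(1/\beta)/\log\log(1/\beta))$ (Theorem 5.2).

### Notation

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the Frobenius, nuclear and spectral norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, padded with zeros. For a compact SVD $A=U\Sigma V^\top$, we set $\operatorname{polar}(A)=UV^\top$. Throughout, $a=1-\beta$, and $C$ denotes an absolute constant.

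## 2. Preliminaries

We minimize $F(W)=\mathbb E[f(W;\xi)]$ over $W\in\mathbb R^{m\times n}$, using unbiased stochastic gradients. Let $g_t(W)$ be the average of $\nabla f(W;\xi)$ over the $t$-th minibatch of $b$ fresh samples.

Given $\beta\in(0,1]$ and inputs $A_0,A_1,\dots$, the *uncompressed* and *compressed* momenta are

$$\bar M_t=a\bar M_{t-1}+A_t,\qquad M_t=a\hat M_{t-1}+A_t,\qquad \bar M_0=M_0=A_0,\tag{2}$$

where $\hat M_{t-1}$ is a compression of $M_{t-1}$. In optimization, $A_0=g_0(W_0)$, and for $t\ge1$,

$$A_t=g_t(W_t)-a\,g_t(W_{t-1})\quad(\textbf{Option VR}),\qquad A_t=\beta g_t(W_t)\quad(\textbf{Option EMA}).\tag{3}$$

By LiMuon we mean Option #2 of Algorithm 1 in Huang et al. It uses Option VR and the step $W_{t+1}=W_t-\eta\operatorname{polar}(M_t)$. It stores the leading $\hat r$ triplets of a randomized SVD of $M_t$ with oversampling $p\ge2$, where $\hat r\ge2$ and $\hat r+p\le r$.

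## 3. The ShrinkMuon Optimizer

**Algorithm 1: ShrinkMuon**

1. **Input:** $\eta>0$, $\beta\in(0,1]$, rank $\hat r$, batch size $b$, and $W_0$. Set $M_0=g_0(W_0)$.
2. **For** $t=0,\dots,T-1$, perform lines 3–6.
3. Compute $M_t=U_t\Sigma_tV_t^\top$, and let $P_t=U_tV_t^\top$.
4. Set $W_{t+1}=W_t-\eta O_t$, where $O_t$ is $P_t$ or a Newton–Schulz approximation of it.
5. Store the factors of $\hat M_t=U_t\big(\Sigma_t-s_{\hat r+1}(M_t)I\big)_+V_t^\top$.
6. Set $M_{t+1}=a\hat M_t+A_{t+1}$, with $A_{t+1}$ from (3).

Line 5 is the essential change from LiMuon. It needs only the leading $\hat r+1$ singular triplets, and $\hat M_t$ has rank at most $\hat r$. The discarded matrix $\Theta_t=M_t-\hat M_t$ has singular values $\min\{s_i(M_t),s_{\hat r+1}(M_t)\}$. Hence

$$\|M_t\|_*=\|\hat M_t\|_*+\|\Theta_t\|_*,\qquad \|\Theta_t\|_{op}\le\frac{\|\Theta_t\|_*}{\hat r+1}.\tag{4}$$

Exact truncation has the first property but not the second.

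Like Huang et al., we count only the stored momentum as state. Option VR also needs LiMuon's working space for gradients at two consecutive iterates. Option EMA needs only the current gradient.

## 4. Convergence Analysis

The proofs are in Appendices A and B.

### 4.1 Directions for Arbitrary Inputs

For matrices $B_0,\dots,B_{T-1}$, define the total variation

$$\mathrm{TV}(B)=\|B_0\|_*+\sum_{t=1}^{T-1}\|B_t-B_{t-1}\|_*.$$

**Theorem 4.1.** *Let $k\ge1$, $\delta\in(0,1)$, and*

$$\hat r+1\ge\frac{2k}{\delta}\Big(7+3\ln\frac{6k}{\delta\beta}\Big).\tag{5}$$

*Run (2) on arbitrary inputs with the compression in line 5, and let $P_t=\operatorname{polar}(M_t)$. For every decomposition $\bar M_t=S_t+B_t$ with $\operatorname{rank}S_t\le k$,*

$$\sum_{t<T}\langle P_t,\bar M_t\rangle\ \ge\ (1-\delta)\sum_{t<T}\|\bar M_t\|_*-\frac{1-\beta}{\beta}\,\mathrm{TV}(B).\tag{6}$$

**Remark 4.2.** The full-memory direction $\operatorname{polar}(\bar M_t)$ earns $\|\bar M_t\|_*$ per step. Inequality (6) gives nearly the same total. The algorithm does not know the decomposition, and the singular subspaces of $S_t$ may change completely at every step.

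A small $B_t$ is one way to have small variation. If $\bar M_t$ is within $\gamma\|\bar M_t\|_F$ of rank $k$ in Frobenius norm, with $\gamma$ as in (1), then the last term of (6) is at most $\frac23\sum_t\|\bar M_t\|_*$. But $B_t$ may also carry almost all of the momentum, as long as it changes little over $1/\beta$ steps.

### 4.2 Convergence of ShrinkMuon

**Assumption 4.3.** We have $F(W_0)-\inf F\le\Delta$ and $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{op}$.

**Assumption 4.4 (Spike and bulk).** There is a splitting $\nabla f(W;\xi)=S(W;\xi)+B(W;\xi)$, with means $S(W)$ and $B(W)$, and a linear space $\mathcal V$ of matrices, such that the following hold for all $W,W'$.

(a) $S(W;\xi)-S(W)\in\mathcal V$, and $\operatorname{rank}(S(W)+A)\le k$ for all $A\in\mathcal V$.

(b) $\mathbb E\|S(W;\xi)-S(W)\|_F^2\le\sigma^2$ and $\mathbb E\|S(W;\xi)-S(W';\xi)\|_F^2\le L^2\|W-W'\|_{op}^2$.

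(c) $r\,\mathbb E\|B(W;\xi)-B(W)\|_F^2\le\nu^2$ and $\mathbb E\|B(W;\xi)-B(W';\xi)\|_*\le\ell\|W-W'\|_{op}$, where $\ell\le L$.

Assumption 4.4 holds for every problem that satisfies the bounded variance and nuclear-norm smoothness assumptions of Huang et al. Indeed, take any rank-$k$ orthogonal projector $\Pi$ and set $S(W;\xi)=\nabla f(W;\xi)\Pi$. Then (a)–(c) hold with their $L$ and $\sigma$, and with some $\ell\le L$ and $\nu\le\sqrt r\sigma$. The next bound holds for every valid splitting.

**Theorem 4.5.** *Suppose Assumptions 4.3 and 4.4 hold, (5) holds with $\delta=1/4$, $\|O_t-P_t\|_{op}\le1/4$, and $T\ge1/\beta$. Put $\Gamma=\sqrt k\,\sigma+\|B(W_0)\|_*$. Then Algorithm 1 with Option VR satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le C\left[\frac{\Delta}{\eta T}+L\eta+\frac{\Gamma}{\beta T}+\sigma\sqrt{\frac{k\beta}{b}}+L\eta\sqrt{\frac{k}{b\beta}}+\frac{\ell\eta}{\beta}+\frac{\nu}{\sqrt b}\right].$$

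*If also $S(W)\in\mathcal V$ for all $W$, then Option EMA satisfies the same bound with $L\eta/\beta$ in place of $L\eta\sqrt{k/(b\beta)}$.*

**Corollary 4.6.** *Let $0<\epsilon\le\sigma$. With suitable parameters and $\hat r=O(k\ln(2k\sigma/\epsilon))$, Option VR has average expected gradient nuclear norm $O(\epsilon)$ after*

$$O\left(\frac{k\Delta L\sigma+(k\sigma^2+\nu^2)\Gamma}{\epsilon^3}+\frac{\Delta\,(k\ell\sigma^2+L\nu^2)}{\epsilon^4}\right)$$

*SFO calls.*

**Remark 4.7.** The $\epsilon^{-4}$ term vanishes with the bulk's curvature and noise, and does not involve the size of its mean. The complexity is $O(\epsilon^{-3})$ whenever $\ell+\nu^2=O(\epsilon)$.

The bulk cannot simply be ignored in this regime. For example, the regularizer $\frac{\epsilon}{2r}\|W\|_F^2$ on $r\times r$ matrices has $\ell=\epsilon$. At $W=\epsilon^{-1/2}I$ its value is $1/2$, and its gradient has a flat spectrum and nuclear norm $\sqrt\epsilon\gg\epsilon$.

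### 4.3 Convergence of LiMuon without Condition (1)

When there is no spike, our argument also applies to unmodified LiMuon.

**Theorem 4.8.** *Suppose Assumption 4.3 holds, Assumption 4.4 holds with $S\equiv0$, and $T\ge1/\beta$. Put $c_0=2+\sqrt{\hat r/(p-1)}$. Then LiMuon satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le Cc_0\left[\frac{\Delta}{\eta T}+\frac{\|\nabla F(W_0)\|_*}{\beta T}+\frac{L\eta}{\beta}+\frac{\nu}{\sqrt b}\right].$$

**Remark 4.9.** With fixed $\beta$, $\eta\asymp\epsilon$ and $b\asymp\epsilon^{-2}$, this gives complexity $O(\epsilon^{-4})$ at every stored rank. Under the schedule $\eta\asymp\beta$ of Huang et al., the term $L\eta/\beta$ does not vanish. The next theorem shows that this reflects a real failure.

## 5. Lower Bounds

The two theorems of this section are proved in Appendix C.

**Theorem 5.1 (Truncation stalls).** *Let $T\ge125$, $\eta=\beta=T^{-2/3}$ and $\hat r\le T^{1/3}$. There is a noiseless problem satisfying Assumptions 4.3 and 4.4 with $k=2$, $\Delta\le6$, $L=O(1)$ and $\ell\le4T^{-2/3}$, on which LiMuon almost surely has*

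$$\|\nabla F(W_t)\|_*\ge1/10\quad\text{for all }t\le T.$$

*If $\hat r\ge C\ln T$, then ShrinkMuon with Option VR, $O_t=P_t$ and the same $\eta,\beta,\hat r$ has average gradient nuclear norm $O(T^{-1/3})$ on this problem.*

Condition (1) fails on this problem, so there is no conflict with the theorems of Huang et al. Weak but steady directions occupy all of LiMuon's state. In the one remaining direction, the STORM correction undoes each previous step.

**Theorem 5.2 (The logarithm is needed).** *Let $\hat r\ge2$ and $\beta\le\hat r^{-C\hat r}$. There are inputs in $\mathbb R^{(\hat r+1)\times(\hat r+1)}$ with $\bar M_t=S_t+B_t$, $\operatorname{rank}S_t\le2$ and $\mathrm{TV}(B)$ bounded uniformly in $T$, for which shrinkage gives*

$$\sum_{t<T}\langle P_t,\bar M_t\rangle\to-\infty\quad\text{as }T\to\infty.$$

Thus, for $k=2$ and fixed $\delta$, the least rank for which (6) always holds is both $O(\log(1/\beta))$ and $\Omega(\log(1/\beta)/\log\log(1/\beta))$.

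**Remark 5.3.** The order $1/\beta$ of the coefficient in (6) is unavoidable for any deterministic rule that keeps $\mathsf s=o(r^2)$ bits between steps and outputs directions with $\|O_t\|_{op}\le1$.

To see this, let $A_0=G$ be an $r\times r$ standard Gaussian matrix, and let all later inputs be zero. Then $\bar M_t=a^tG$, $\mathrm{TV}(\bar M)\le2\|G\|_*$ and $\sum_{t\ge0}\|\bar M_t\|_*=\|G\|_*/\beta$. For each $t\ge1$, the output $O_t$ ranges over at most $2^{\mathsf s}$ matrices. Hence $\mathbb E\langle O_t,G\rangle\le\sqrt{2r\mathsf s}$, which is negligible against $\mathbb E\|G\|_*\asymp r^{3/2}$.

**Remark 5.4.** The term $\ell\eta/\beta$ in Theorem 4.5 is attained. Take $F(W)=\frac{\ell}{2r}\|W\|_F^2$, $m=n=r>\hat r$, $\beta\le1/4$, $O_t=P_t$ and $W_0=\frac{\eta}{2\beta}I$. Then $\hat M_t=0$ and $M_{t+1}=\frac\ell r(\beta W_t-\eta P_t)$. So $P_t=(-1)^tI$, and $\|\nabla F(W_t)\|_*\ge\ell\eta/(4\beta)$ for all $t$.

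## 6. Conclusion

A low-rank state can produce good Muon directions without approximating the momentum. With shrinkage, its rank need exceed that of the quickly changing part by only a logarithmic factor. Truncation does not have this property.

Our results are theoretical, and the constants in (5) are not optimized. The rate is $O(\epsilon^{-3})$ only when the bulk's noise and curvature are small. We leave open the analysis of line 5 with an inexact SVD, and the extension to generalized smoothness.

## Appendix A. Analysis for Arbitrary Inputs

### A.1 A Perturbation Lemma

We first show that a low-rank change, however large, has little effect on increments of the nuclear norm. The logarithm is of the same kind as in Kato's (1973) estimate for the operator absolute value.

**Lemma A.1.** *Let $\operatorname{rank}(M-N)\le k$ and $x=\|X\|_{op}>0$. Then*

$$\Big|\big(\|M\|_*-\|M-X\|_*\big)-\big(\|N\|_*-\|N-X\|_*\big)\Big|\le kx\Big(7+3\ln\big(1+\|M\|_{op}/x\big)\Big).$$

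*Proof.* Put $R=\|M\|_{op}+x$. For $u\in[0,1]$, let $M^u=M-uX$ and $N^u=N-uX$. Then $\|M^u\|_{op}\le R$ and $\operatorname{rank}(M^u-N^u)\le k$. We must bound the change in $\|M^u\|_*-\|N^u\|_*$ between $u=0$ and $u=1$.

For $s\ge0$, we have $\int_0^\infty\ln(1+s^2/y^2)\,dy=\pi s$. Splitting this integral at $x$ gives

$$\|A\|_*=\sum_i\phi(s_i(A))+\frac1\pi\int_x^\infty\ln\det(I+A^\top A/y^2)\,dy,\tag{7}$$

where $\phi(s)=\frac1\pi\int_0^x\ln(1+s^2/y^2)\,dy$. We treat the two terms separately.

*The sum.* The function $\phi$ is increasing and 1-Lipschitz, with $\phi(0)=0$. Moreover,

$$\phi(R)\le\frac1\pi\int_0^x\ln(2R^2/y^2)\,dy=\frac x\pi\big(\ln2+2+2\ln(R/x)\big).$$

Weyl's inequalities give $s_{i+2k}(M^u)\le s_{i+k}(N^u)\le s_i(M^u)$. Therefore

$$0\le\sum_i\phi(s_i(M^u))-\sum_{i>k}\phi(s_i(N^u))\le2k\phi(R)$$

for every $u$. Each of the $k$ remaining terms $\phi(s_i(N^u))$ changes by at most $x$. So the sum in (7) contributes at most $2k\phi(R)+kx$.

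*The integral.* The integrand has gradient $2J_y(A)$, where $J_y(A)=A(y^2I+A^\top A)^{-1}$. The matrix $J_y(A)$ is the upper right block of

$$\begin{pmatrix}yI&-A\\A^\top&yI\end{pmatrix}^{-1}.$$

Hence $D_y=J_y(M^u)-J_y(N^u)$ has rank at most $2k$. The singular values of $J_y(A)$ are $s_i(A)/(y^2+s_i(A)^2)\le1/(2y)$, so $\|D_y\|_*\le2k/y$.

For large $y$, apply the triangle inequality for the sum of the $2k$ largest singular values. Since $s_{k+1}(N^u)\le s_1(M^u)\le R$,

$$\|D_y\|_*\le\frac{4kR}{y^2}+\sum_{i\le k}\frac{s_i(N^u)}{y^2+s_i(N^u)^2}.$$

Using the first bound on $[x,R]$ and the second on $[R,\infty)$, we get

$$\int_x^\infty\|D_y\|_*\,dy\le2k\ln(R/x)+4k+\pi k/2.$$

Since $|\langle D_y,X\rangle|\le x\|D_y\|_*$, integrating over $u$ shows that the integral in (7) contributes at most $2x/\pi$ times this quantity.

The two contributions total at most

$$kx\Big(\frac8\pi\ln\frac Rx+2+\frac{12+2\ln2}{\pi}\Big)\le kx\Big(3\ln\frac Rx+7\Big).\qquad\square$$

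### A.2 Proof of Theorem 4.1

The telescoping step below follows the be-the-leader argument of Kalai and Vempala (2005), with the low-rank part removed from the potential.

Let $X_t=\beta\sum_{j<t}a^{t-1-j}\Theta_j$ be the moving average of the discarded matrices, so $X_0=0$. By (2),

$$\bar M_t=M_t+\frac a\beta X_t,\qquad \sum_{t<T}\|X_t\|\le\sum_{t<T-1}\|\Theta_t\|\quad\text{in every norm}.\tag{8}$$

For $t\ge1$, we also have $X_t=\beta(\bar M_{t-1}-\hat M_{t-1})$. Thus

$$M_t-X_t=\bar M_t-X_t/\beta=\hat M_{t-1}+\bar M_t-\bar M_{t-1}.$$

Set $N_t=M_t-S_t$, so that $N_0=B_0$. Subtracting $S_t$ from the last display gives

$$N_t-X_t=(N_{t-1}-\Theta_{t-1})+(B_t-B_{t-1}).\tag{9}$$

The increments of $S_t$ have cancelled.

Put $c=6k/(\delta\beta)$ and $\Lambda=k(7+3\ln c)$. Since $c\ge1$, we have $\ln(1+v)\le\ln c+v/c$ for $v\ge0$. The bound in Lemma A.1 is therefore at most

$$\mathrm{err}(M,X):=\Lambda\|X\|_{op}+\tfrac12\delta\beta\|M\|_*.$$

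This form of the bound also holds when $X=0$.

We apply the lemma twice. First, since $\langle P_t,M_t\rangle=\|M_t\|_*$ and $\|P_t\|_{op}\le1$,

$$\langle P_t,X_t\rangle\ge\|M_t\|_*-\|M_t-X_t\|_*\ge\|N_t\|_*-\|N_t-X_t\|_*-\mathrm{err}(M_t,X_t).\tag{10}$$

Second, the identity in (4) gives

$$\|N_{t-1}-\Theta_{t-1}\|_*\le\|N_{t-1}\|_*-\|\Theta_{t-1}\|_*+\mathrm{err}(M_{t-1},\Theta_{t-1}).\tag{11}$$

Combine (9)–(11) and sum over $1\le t<T$. The terms $\|N_t\|_*$ telescope. Using (8) in the spectral norm,

$$\sum_{t<T}\langle P_t,X_t\rangle\ge\sum_{t<T-1}\big(\|\Theta_t\|_*-2\Lambda\|\Theta_t\|_{op}\big)-\mathrm{TV}(B)-\delta\beta\sum_{t<T}\|M_t\|_*.$$

By (4) and (5), $2\Lambda\|\Theta_t\|_{op}\le\delta\|\Theta_t\|_*$. By (8), the first sum on the right is then at least $(1-\delta)\sum_{t<T}\|X_t\|_*$. Multiply by $a/\beta$ and add $\sum_t\langle P_t,M_t\rangle=\sum_t\|M_t\|_*$ to obtain

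$$\sum_{t<T}\langle P_t,\bar M_t\rangle\ge(1-\delta)\sum_{t<T}\Big(\|M_t\|_*+\frac a\beta\|X_t\|_*\Big)-\frac a\beta\mathrm{TV}(B).$$

The triangle inequality and (8) give (6). $\square$

## Appendix B. Convergence Proofs

### B.1 Proof of Theorem 4.5

Write $G_t=\nabla F(W_t)$ and $\bar\eta=5\eta/4$, so that $\|W_t-W_{t-1}\|_{op}\le\bar\eta$.

For $H\in\{S,B\}$, let $h_t(W)$ be the $t$-th minibatch average of $H(W;\xi)$. Let $H_t$ be the uncompressed momentum built from $h_t$ along the actual iterates. By linearity, $\bar M_t=S_t+B_t$. With $e_t^H=H_t-H(W_t)$ and $\zeta_t=h_t(W_t)-H(W_t)$, we have

$$e_0^H=\zeta_0,\qquad e_t^H=ae_{t-1}^H+\beta\zeta_t+aZ_t,\tag{12}$$

where

$$Z_t=\begin{cases}h_t(W_t)-h_t(W_{t-1})-\big(H(W_t)-H(W_{t-1})\big)&\text{under VR},\\ -\big(H(W_t)-H(W_{t-1})\big)&\text{under EMA}.\end{cases}$$

*The spike.* For $H=S$, all terms of (12) lie in $\mathcal V$. Hence $S_t=S(W_t)+e_t^S$ has rank at most $k$. Every $A\in\mathcal V$ is a limit of the matrices $A+S(W)/j$, each of rank at most $k$. So $\|A\|_*\le\sqrt k\|A\|_F$ on $\mathcal V$.

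Under VR, both $\zeta_t$ and $Z_t$ are martingale differences. Their second moments in Frobenius norm are at most $\sigma^2/b$ and $L^2\bar\eta^2/b$, respectively. Unrolling (12) and using $\sum_ja^{2j}\le1/\beta$ gives

$$\mathbb E\|e_t^S\|_*\le\sqrt{k/b}\,\big(a^t\sigma+\sqrt\beta\,\sigma+L\bar\eta/\sqrt\beta\big).\tag{13}$$

Under EMA, $\|Z_t\|_*\le(L+\ell)\bar\eta$, because $S(W)=\nabla F(W)-B(W)$. The contribution of the $Z_t$ in (13) is then replaced by $2L\bar\eta/\beta$.

*The bulk.* For $H=B$, both options give $\mathbb E\|\zeta_t\|_*\le\nu/\sqrt b$ and $\mathbb E\|Z_t\|_*\le2\ell\bar\eta$. Put $\omega=\nu/\sqrt b+2\ell\bar\eta/\beta$. Induction in (12) gives $\mathbb E\|e_t^B\|_*\le\omega$. The increment

$$B_t-B_{t-1}=B(W_t)-B(W_{t-1})-\beta e_{t-1}^B+\beta\zeta_t+aZ_t$$

therefore has expected nuclear norm at most $3\beta\omega$. Since $\beta T\ge1$,

$$\frac{\mathbb E\,\mathrm{TV}(B)}{\beta T}\le\frac{\|B(W_0)\|_*}{\beta T}+4\omega.\tag{14}$$

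*Descent.* Assumption 4.3 gives $F(W_{t+1})\le F(W_t)-\eta\langle O_t,G_t\rangle+L\eta^2$. Summing and using $\|O_t-P_t\|_{op}\le1/4$,

$$\sum_{t<T}\langle P_t,G_t\rangle\le\frac\Delta\eta+TL\eta+\frac14\sum_{t<T}\|G_t\|_*.\tag{15}$$

Since $\bar M_t-G_t=e_t^S+e_t^B$, Theorem 4.1 gives

$$\sum_{t<T}\langle P_t,G_t\rangle\ge\frac34\sum_{t<T}\|G_t\|_*-2\sum_{t<T}\big(\|e_t^S\|_*+\|e_t^B\|_*\big)-\frac{\mathrm{TV}(B)}{\beta}.\tag{16}$$

Combine (15) and (16), take expectations, and insert (13), (14) and $\mathbb E\|e_t^B\|_*\le\omega$. $\square$

### B.2 Proof of Corollary 4.6

Choose

$$b=\max\{1,\lceil\nu^2/\epsilon^2\rceil\},\qquad\beta=\min\Big\{1,\frac{b\epsilon^2}{k\sigma^2}\Big\},$$

$$\eta=\epsilon\min\Big\{\frac1L,\frac{\sqrt{b\beta/k}}{L},\frac\beta\ell\Big\},\qquad T=\Big\lceil\frac{\Delta}{\eta\epsilon}+\frac{\Gamma}{\beta\epsilon}\Big\rceil.$$

Then $T\ge1/\beta$, and every term in the bracket of Theorem 4.5 is at most $\epsilon$. The number of SFO calls is at most $2bT$, which is

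$$O\Big(\frac\Delta{\epsilon^2}\big(bL+L\sqrt{kb/\beta}+\ell b/\beta\big)+\frac{\Gamma b}{\beta\epsilon}\Big).$$

Here $b/\beta=\max\{b,k\sigma^2/\epsilon^2\}$ and $\sqrt{kb/\beta}\le k\sigma/\epsilon+k+b$. Together with $\ell\le L$ and $\epsilon\le\sigma$, these give the stated complexity. The rank bound follows from (5) and $1/\beta\le k\sigma^2/\epsilon^2$. $\square$

### B.3 Proof of Theorem 4.8

We first bound the compression error, following the structural argument of Halko et al. (2011). Condition on $M=M_t$. Split its SVD after $\hat r$ terms as $U_1\Sigma_1V_1^\top+U_2\Sigma_2V_2^\top$, allowing zero singular values, and put $\tau=\|\Sigma_2\|_*$.

Let $\Omega$ be the Gaussian test matrix, $\Omega_i=V_i^\top\Omega$, and $\Pi$ the orthogonal projector computed by the range finder.The matrix $\hat M_t$ is the best rank-$\hat r$ approximation of $\Pi M$, and $s_i(\Pi M)\le s_i(M)$. Therefore

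$$\|M\|_*-\|\hat M_t\|_*\ge\tau,\qquad\|\Pi M-\hat M_t\|_*\le\tau.$$

From $(I-\Pi)M\Omega=0$, we get $(I-\Pi)U_1\Sigma_1=-(I-\Pi)U_2\Sigma_2\Omega_2\Omega_1^\dagger$. It follows that

$$\|\Theta_t\|_*\le2\tau+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_*.$$

An $\hat r\times(\hat r+p)$ standard Gaussian matrix satisfies $\mathbb E\|\Omega_1^\dagger\|_F^2=\hat r/(p-1)$ (Halko et al., Proposition 10.1), and $\Omega_2$ is independent of $\Omega_1$. Bounding the nuclear norm by the sum of the row norms gives $\mathbb E[\|\Theta_t\|_*\mid M_t]\le c_0\tau$. Hence

$$\mathbb E\big(\|M_t\|_*-\|\hat M_t\|_*\big)\ge c_0^{-1}\,\mathbb E\|\Theta_t\|_*.$$

Relations (8) and (9) hold for any compression. With $S_t=0$, we have $N_t=M_t$, so (10) holds without its error term. Using the last display in place of (11) gives

$$\mathbb E\sum_{t<T}\langle P_t,\bar M_t\rangle\ge c_0^{-1}\,\mathbb E\sum_{t<T}\|\bar M_t\|_*-\beta^{-1}\,\mathbb E\,\mathrm{TV}(B).$$

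Now repeat the bulk and descent steps of Section B.1. Here $e_t^S=0$, and the last term of (15) is absent because $O_t=P_t$. $\square$

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Let $m=n=\hat r+p$ and $D=\eta T$. Writing $x=W_{11}$ and $y=W_{22}$, define

$$F(W)=\Big[\tfrac12x^2-\big(1+\tfrac18\sin x\big)\tanh y\Big]-4\eta D\sum_{i=2}^{\hat r+1}\sin(W_{ii}/D).$$

Start from $W_0=\frac\eta2e_1e_1^\top$.

Take the gradient of the bracket as the spike. It has rank at most two, and the bracket has bounded second derivatives. The remaining gradient is the bulk, with $\ell=4\hat r/T$ and $\|B(W_0)\|_*=4\eta\hat r$. Also,

$$F(W_0)-\inf F\le\eta^2/8+9/8+4\eta^2T\hat r\le6.$$

Theorem 4.5 with $\sigma=\nu=0$ now gives the claim for ShrinkMuon.

For LiMuon, we prove the following by induction for $t\le T$.

- $W_t=\operatorname{diag}\big((-1)^t\eta/2,\ \eta t,\dots,\eta t,\ 0,\dots,0\big)$, with $\hat r$ entries equal to $\eta t$.
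- $M_t$ is diagonal and agrees with $\nabla F(W_t)$ outside its first entry $m_t$.
- $m_t$ has sign $(-1)^t$, and $|m_t|<2\eta$.

These hold at $t=0$, where $m_0=\eta/2$. Suppose they hold at time $t<T$.

Diagonal entries $2,\dots,\hat r+1$ of $M_t$ are at most $-4\eta\cos1<-2\eta$. This gives the stated $W_{t+1}$. Since $\operatorname{rank}M_t=\hat r+1\le\hat r+p$, the randomized SVD is almost surely exact, and truncation deletes only $m_t$. The retained entries therefore agree with the gradient again at time $t+1$.

Put $q_t=\partial_xF(W_t)=x_t-\frac18\cos(\eta/2)\tanh y_t$. Then $|q_t|\le1/4$ and $m_{t+1}=q_{t+1}-q_t+\beta q_t$. Consequently,

$$|m_{t+1}-(-1)^{t+1}\eta|\le\eta/8+\beta/4<\eta,$$

which completes the induction.

Finally, let $v=\tanh y_t\in[0,1]$. By concavity in $v$, and since $\eta\le1/25$,

$$\|\nabla F(W_t)\|_*\ge\tfrac78(1-v^2)+\tfrac18v\cos(\eta/2)-\tfrac\eta2\ge\tfrac18\cos(\eta/2)-\tfrac\eta2\ge\tfrac1{10}.\qquad\square$$

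### C.2 Proof of Theorem 5.2

A rank-one change can almost reverse the polar factor of a sufficiently ill-conditioned matrix. The next lemma quantifies this, using the classical pole-placement construction from control theory.

**Lemma C.1.** *For every $d\ge2$, there are an orthogonal matrix $Q$ and symmetric matrices $H,K$, all of size $d\times d$, and a number $\mu\ge d^{-Cd}$, such that*

$$\mu I\preceq H,K\preceq I,\qquad\|Q+I\|_{op}\le\frac1{2d},\qquad\operatorname{rank}(QH-K)\le1.$$

*Proof.* Let $Q=-R_1\cdots R_{d-1}$, where $R_i$ rotates coordinates $i,i+1$ by the angle $\theta=1/(2d^2)$. Then $\|Q+I\|_{op}\le d\theta$, and $Q$ is upper Hessenberg with subdiagonal entries $\pm\sin\theta$.

For $j=1,\dots,d$, let $z_j$ have last coordinate $1$ and solve rows $2,\dots,d$ of $(Q-jI)z_j=0$. Back substitution determines $z_j$, and each step multiplies its largest coordinate magnitude by at most $2d/\sin\theta$.

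Put $Z=[z_1,\dots,z_d]$ and $E=\operatorname{diag}(1,\dots,d)$. Then $\|Z\|_{op}\le d^{O(d)}$, and $QZ-ZE$ vanishes outside its first row.

For $i\le d-2$, the row vector $e_d^\top Q^i$ has first coordinate zero. Induction therefore gives

$$e_d^\top Q^iZ=(1^i,2^i,\dots,d^i),\qquad0\le i\le d-1.$$

So a matrix with unit rows, multiplied by $Z$, equals the Vandermonde matrix with nodes $1,\dots,d$. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials, and have magnitude at most $(d+1)^d$. Hence $Z$ is invertible and $\|Z^{-1}\|_{op}\le d^{O(d)}$.

Take $H=ZZ^\top/\kappa$ and $K=ZEZ^\top/\kappa$, with $\kappa=d\|Z\|_{op}^2$. Then $QH-K=(QZ-ZE)Z^\top/\kappa$ has rank at most one, and $\mu=1/(\kappa\|Z^{-1}\|_{op}^2)$ works. $\square$

*Proof of Theorem 5.2.* Apply Lemma C.1 with $d=\hat r$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $K$. Set $B_t=a^t\operatorname{diag}(K,0)$. Then $\mathrm{TV}(B)\le2d$ and $\sum_t\|B_t\|_*<\infty$. It suffices to make $\sum_t\langle P_t,S_t\rangle$ tend to $-\infty$.

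By (2), the matrices $N_t=M_t-S_t$ satisfy $N_0=B_0$ and $N_{t+1}=a(N_t-\Theta_t)$. We may therefore choose $S_t$ after $N_t$ is determined.

*Moves.* Suppose $N_t=\operatorname{diag}(Y,z)$, with $Y$ of size $d\times d$. Choose an invertible $Y'$ with $\operatorname{rank}(Y'-Y)\le1$, and an amount $h\in[0,s_d(Y')]$. Set $M_t=\operatorname{diag}(Y',\pm h)$, using the sign of $z$, or either sign if $z=0$. Then $S_t=M_t-N_t$ has rank at most two, and shrinkage gives

$$Y\mapsto a\big(Y-h\operatorname{polar}(Y')\big),\qquad z\mapsto a(z\mp h).$$

In particular, $|z|$ never exceeds the largest amount used so far.

*A growth cycle.* Suppose $Y$ has singular values $\rho\lambda_i$ for some $\rho>0$. We construct $d+2$ moves that multiply $\rho$ by $a^{d+2}(1+\mu/(2d))$. The moves on $Y$ commute with scaling and with left and right orthogonal transformations. So we may assume $Y=K$ and omit the factors $a$.

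First take $Y'=QH$ and $h=\mu/2$. The new matrix is $K-hQ=K+hI-h(Q+I)$. Its singular values are $\lambda_i+h+\alpha_i$, with $|\alpha_i|\le h/(2d)$. We work in its singular bases for the rest of the cycle.

Next, for $j=1,\dots,d$, let $Y'$ be $Y$ with its $j$-th diagonal entry negated, and use the amount

$$h_j=\frac12\Big(\frac{h\lambda_j}{d}+\frac{h}{2d}-\alpha_j\Big)\in[0,h/d].$$

This raises entry $j$ by $h_j$ and lowers every other entry by $h_j$.

Finally, take $Y'=Y$ with the amount $h_0=h+h/(2d)-\sum_{j\ge1}h_j\ge0$. This lowers every entry by $h_0$.

The amounts of these last $d+1$ moves sum to $h+h/(2d)$, while every entry starts at $\mu+h-h/(2d)$ or above. So all of them are admissible. Entry $i$ ends at

$$\lambda_i+h+\alpha_i-\Big(h+\frac h{2d}\Big)+2h_i=\lambda_i\Big(1+\frac{\mu}{2d}\Big),$$

as required.

*An idle move.* Take the amount $0$, and let $Y'$ be $Y$ with its largest singular value halved. This multiplies $\rho$ by $a$. Since $\operatorname{polar}(Y')=\operatorname{polar}(Y)$,

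$$\langle P_t,S_t\rangle=-\tfrac12s_1(Y)\le-\rho\mu/2.$$

*The schedule.* Start with $\rho=1$. Run a growth cycle when $\rho\le1$, and make an idle move otherwise.

If $(d+3)\beta\le\mu/(8d)$, a cycle that starts with $\rho\in[a,1]$ ends with $\rho\in[1+\mu/(4d),2]$. It is then followed by at least $\mu/(16d\beta)$ idle moves, after which $\rho\in[a,1]$ again. Every $S_t$ has rank at most two and spectral norm $O(1)$. One cycle and its idle moves therefore contribute at most

$$O(d)-\frac{\mu^2}{32d\beta}$$

to $\sum_t\langle P_t,S_t\rangle$. This is at most $-1$ when $\beta\le d^{-Cd}$ for a sufficiently large absolute constant $C$. Partial sums within one such period are at most $O(d)$, so the total tends to $-\infty$. $\square$
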